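\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theoremU}{Theorem U}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\Z}{\mathbb Z}
\newcommand{\V}{\mathbb V}
\newcommand{\B}{\mathbb B}
\newcommand{\G}{\mathcal G}
\newcommand{\A}{\mathcal A}
\newcommand{\Feas}{\mathcal R}
\newcommand{\PG}{(\mathcal P_G)}
\newcommand{\CQ}{(\mathrm{CQ}_\kappa)}
\newcommand{\TS}{\mathrm T(S;\bar x)}
\newcommand{\NS}{\mathrm N(S;\bar x)}
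\newcommand{\Df}{\mathrm Df(\bar x)}
\newcommand{\ball}[2]{\mathrm B(#1,#2)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Fin}{\mathsf{Fin}}
\newcommand{\Ser}{\mathsf{Ser}}
\newcommand{\Lim}{\mathsf{Lim}}
\newcommand{\Meas}{\mathsf{Meas}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ext}{ext}

\title{On exact multiplier rules for vector optimization problems with
uncertain cone constraints: the role of the cone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uderzo's multiplier rule for weakly efficient solutions under a robust cone
constraint needs a finitely generated fan and two qualification conditions, and
it yields sequences of approximate multipliers. It is shown here that the metric
increase property alone gives exact multipliers, with an explicit bound. The main
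result determines for which constraint cones the rule extends to all convex,
weakly compact bundles of operators. It extends with an integral if and only if
the cone has a Schur property, and with a finite sum if and only if the cone is
polyhedral. A norm limit of finite sums is possible exactly when the Schur
property holds and the dual base has the Radon--Nikod\'ym property. A series is
possible exactly when the Schur property holds and all maximal measures on that
base are discrete. For finite-dimensional decisions, sharp bounds on the number
of scenarios are obtained for each cone with the Schur property.
\end{abstract}

\noindent\textbf{Keywords:} vector optimization; robust cone constraint; fan;
multiplier rule; Schur property; Radon--Nikod\'ym property; Choquet order.

\section{Introduction}

Let $\X$, $\Y$, $\Z$ be real Banach spaces. This paper is about the problem
\[
  \mathrm{Min}_K\, f(x)\quad\text{subject to}\quad
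  x\in\Feas=\{x\in S:\ G(x)\subseteq C\}. \tag{$\mathcal P_G$}
\]
Here $f:\X\to\Y$, the convex cone $K\ne\Y$ has nonempty interior, $S\subseteq\X$
is closed, $C\ne\Z$ is a closed convex cone, and $G:\X\rightrightarrows\Z$ has
nonempty values. A point $\bar x\in\Feas$ is a local weakly efficient (w-eff.)
solution if $f(x)-f(\bar x)\notin-\inte K$ for all $x\in\Feas$ near $\bar x$.
With $G(x)=\{g(\omega,x):\omega\in\Omega\}$, the constraint asks that
$g(\omega,x)\in C$ in every scenario $\omega$, as in robust optimization
\cite{BN}.

Uderzo proved the following rule \cite[Theorem 4.4]{U21}. Its terminology is
recalled in Section~\ref{s2}.

\begin{theoremU}
Let $\bar x$ be a local w-eff.\ solution to $\PG$. Suppose that:

(i) $f$ is Fr\'echet differentiable at $\bar x$ and $S$ is locally convex near $\bar x$;

(ii) $G$ is metrically $C$-increasing around $\bar x$, relative to $S$;

(iii) $G$ is lower semicontinuous near $\bar x$;

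(iv) the fan generated by $\G=\conv\{\Lambda_1,\dots,\Lambda_m\}$ is an outer
prederivative of $G$ at $\bar x$;

(v) $\bigcap_i\inte\Lambda_i^{-1}(C)\cap\inte\TS\ne\varnothing$.

\noindent Then there are $y^*\in K^\oplus\setminus\{0\}$ and sequences
$(z^*_{i,n})_n$ in $C^\ominus$ such that
\[
  0\in\Df^*y^*+\sum_{i=1}^m\lim_{n\to\infty}\Lambda_i^*z^*_{i,n}+\NS .
\]
\end{theoremU}

The first step below is to remove (iii), (v) and the limits, and to bound the
multipliers (Corollary~\ref{cor:fin}). The main restriction, however, is (iv).
The elements of $\G$ are the scenarios of the linearized constraint, and already
an ellipsoid of scenarios is not finitely generated. For a convex, weakly compact
$\G$, one would like to build the constraint term of the rule from functionals
$\Lambda^*z^*$ with $\Lambda\in\G$ and $z^*\in C^\ominus$.
Theorem~\ref{thm:main} shows that the cone $C$ decides whether and how this can be
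done. Hypothesis (ii) forces $\inte C\neq\varnothing$, so $C^\ominus$ has a
weak$^*$ compact base $Q$, and the answer reads as follows.
\begin{center}\small
\begin{tabular}{ll}
\hline
Constraint term & The rule holds in every decision space if and only if\\
\hline
integral & $C$ has the Schur property (Definition~\ref{def:schur})\\
norm limit of finite sums & $C$ has the Schur property and $Q$ has the Radon--Nikod\'ym property\\
series & $C$ has the Schur property and all maximal measures on $Q$ are discrete\\
finite sum & $C$ is polyhedral\\
\hline
\end{tabular}
\end{center}
The four classes of cones are distinct. Moreover, if $\X=\R^n$ with $n\ge2$ and
$C^\ominus$ has $\gamma$ extreme rays, then the Schur property and a condition
weaker than (v) give a rule with $\min\{n-1,\gamma\}$ scenarios. This number is
optimal for each such cone (Theorem~\ref{thm:count}).

The closest earlier work is Uderzo's, on error bounds and tangent cones
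\cite{U18,U19,U21} and, later, on value functions of convex problems \cite{U24}.
For infinitely many scalar constraints, Mordukhovich and Nghia \cite{MN} and
Bachir and Blot \cite{BB} give rules involving weak$^*$ closed convex hulls of
gradients. In \cite{MN} the closure is removed by a closedness hypothesis. In
robust convex and linear programming, exact duality is characterized by the
closedness and convexity of a cone built from the given constraint data
\cite{JL,DL}. Conic multiobjective programs with affinely parameterized data are
treated in \cite{Ch}. Rules with one scenario for each of finitely many scalar
inequalities are familiar from \cite{JL}, and they are the prototype of the
sufficiency in the last row of the table. These works put conditions on the data
of a given problem. I know of no earlier characterization of the cones for which
such conditions are unnecessary.

Section~\ref{s2} gathers the tools. Section~\ref{s3} derives exact multipliers by
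the classical passage from an error bound to an exact penalty, for which see
Ioffe \cite{I79} and, in the vector case, Ye \cite{Ye}. Section~\ref{s4} contains
the characterization and the scenario counts.

As for notation, $\B$ and $\B^*$ are the closed unit balls of a space and of its
dual, and $\ball Ar=\{x:\dist(x,A)\le r\}$. For a cone $P$, the set $P^\oplus$
consists of the continuous functionals that are nonnegative on $P$, and
$P^\ominus=-P^\oplus$. Measures are finite, nonnegative and Radon. A measure is
\emph{discrete} if it is carried by a countable set. The weak$^*$ compact set of
probability measures on a compact space $E$ is $\mathrm{Prob}(E)$. Integrals with
values in a dual space are meant in the weak$^*$ sense.

\section{Tools from variational and functional analysis}\label{s2}

The contingent cone $\TS$ consists of the limits of sequences $(v_n)$ such that
$\bar x+t_nv_n\in S$ for some $t_n\downarrow0$. The set $S$ is locally convex near
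$\bar x$ if its intersection with some ball around $\bar x$ is convex. In that
case $\TS$ is convex, and we put $\NS=\TS^\ominus$.

Fix $k_0\in\inte K$ and set
\[
  \Theta=\{y^*\in K^\oplus:\ip{y^*}{k_0}=1\},\qquad
  \xi(y)=\max_{y^*\in\Theta}\ip{y^*}y .
\]
The set $\Theta$ is nonempty, convex and weak$^*$ compact, and $\xi$ is the
scalarizing functional of \cite{GW}. By separation, $\xi(y)\ge0$ whenever
$y\notin-\inte K$. We give $D=C^\ominus\cap\B^*$ the weak$^*$ topology and recall
that
\begin{equation}\label{eq:dist}
  \dist(z,C)=\max_{z^*\in D}\ip{z^*}z .
\end{equation}

The mapping $f$ is $B$-differentiable at $\bar x$ if
$f(\bar x+v)=f(\bar x)+f'(v)+o(\|v\|)$ for a continuous, positively homogeneous
$f'$. The derivative is $K$-sublinear if $f'(u)+f'(v)-f'(u+v)\in K$ for all $u,v$.
A Fr\'echet derivative has both properties.

A nonempty convex set $\G\subseteq\mathcal L(\X,\Z)$, called a \emph{bundle},
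generates the fan $H_\G(x)=\{\Lambda x:\Lambda\in\G\}$. This fan is an
\emph{outer prederivative} of $G$ at $\bar x$ \cite{I81} if, for each
$\epsilon>0$ and all $x$ close enough to $\bar x$,
\[
  G(x)\subseteq G(\bar x)+H_\G(x-\bar x)+\epsilon\|x-\bar x\|\B .
\]
Following \cite{U19,U21}, $G$ is \emph{metrically $C$-increasing} around $\bar x$,
relative to $S$, with constant $\alpha>1$, if there is $\delta>0$ such that
\begin{equation}\label{eq:inc}
  \forall x\in S\cap\ball{\bar x}\delta\ \ \forall r\in(0,\delta)\ \
  \exists u\in S\cap\ball xr:\quad
  \ball{G(u)}{\alpha r}\subseteq\ball{G(x)+C}r .
\end{equation}

A set of continuous linear or affine maps from $\X$ to $\Z$ is called
\emph{strongly compact} if it is compact for pointwise norm convergence, and
\emph{weakly compact} if it is compact for pointwise weak convergence. Either
property implies boundedness, by the uniform boundedness principle. If $\Z$ is
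reflexive, every bounded bundle that is closed for pointwise weak convergence is
weakly compact.

\begin{definition}[Schur property of a cone]\label{def:schur}
The cone $C$ has the \emph{Schur property} if $\dist(z_n,C)\to0$ for every weakly
null sequence $(z_n)$ in $\Z$.
\end{definition}

All cones in a finite-dimensional space or in $\ell_1$ have this property. By
\eqref{eq:dist}, so do polyhedral cones, that is, finite intersections of closed
half-spaces through the origin.

\begin{lemma}\label{lem:cont}
Let $W\subseteq\Z$ carry the weak topology. Suppose that $W$ is norm compact, or
that $W$ is weakly compact and $C$ has the Schur property. Then the duality
pairing is continuous on $W\times D$.
\end{lemma}

\begin{proof}
Define $J:\Z\to\mathcal C(D)$ by $(Jz)(z^*)=\ip{z^*}z$. It suffices to show that
$J|_W$ is weak-to-norm continuous, which is clear in the first case. In the second
case, $\|Jz\|=\max\{\dist(z,C),\dist(-z,C)\}$, so $J$ is sequentially weak-to-norm
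continuous. Let $F\subseteq\mathcal C(D)$ be closed. By the Eberlein--\v Smulian
theorem, $W\cap J^{-1}(F)$ is weakly sequentially compact, hence weakly compact,
hence weakly closed.
\end{proof}

\begin{remark}\label{rem:facts}
The following known results will be used.

(i) \emph{Minimax theorem} \cite{Fan}. Let $P$ be a compact convex set and $T$ a
convex set, both nonempty. Let $\Phi:P\times T\to\R$ be continuous and affine in
the first variable and convex in the second. If $\max_P\Phi(\cdot,v)\ge0$ for
every $v\in T$, then $\Phi(q,\cdot)\ge0$ on $T$ for some $q\in P$.

(ii) \emph{Choquet theory} \cite[Chapter I]{Alf}, \cite{Ph}. Let $\V$ be a Banach
space and let $Q\subseteq\V^*$ be convex and weak$^*$ compact. Write
$\mu\preceq\mu'$ if $\int h\,d\mu\le\int h\,d\mu'$ for all continuous convex $h$
on $Q$. Every measure is dominated by a \emph{maximal} one. A discrete measure
whose atoms are extreme points is maximal. If $Q$ is metrizable, then $\ext Q$ is
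a $G_\delta$ set, and the maximal measures are exactly those carried by $\ext Q$.

(iii) \emph{Mokobodzki's criterion} \cite[Section I.4]{Alf}. A measure $\mu$ on
$Q$ is maximal if and only if every continuous convex function has the same
integral as its upper concave envelope. Suppose that some $e\in\V$ equals $-1$ on
$Q$, so that $\V$ accounts for the constant functions. Finite maxima of elements
of $\V$ are then uniformly dense among continuous convex functions, and envelopes
are directed infima of finite minima. So the criterion says that, for each finite
$P\subseteq\V$ and each $\eta>0$, there is a finite $P'\subseteq\V$ with
\begin{equation}\label{eq:mok}
  d(b):=\min_{z\in P'}\ip bz-\max_{z\in P}\ip bz\ge0\quad(b\in Q),
  \qquad\int d(b)\,d\mu(b)<\eta .
\end{equation}
It is enough to check this for $P$ in a dense subset of $\V$.

(iv) \emph{Radon--Nikod\'ym property} \cite[Theorem 4.2.13]{Bou},
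\cite[Theorem 3.4]{Nam}. For $Q$ as in (ii), this property is equivalent to each
of the following:
\begin{itemize}
\item every nonempty subset of $Q$ has nonempty, relatively weak$^*$ open subsets
of arbitrarily small norm diameter;
\item the restriction of $Q$ to each separable subspace of $\V$ is norm separable.
\end{itemize}
\end{remark}

\section{Exact multipliers via penalization}\label{s3}

Let $\bar x\in\Feas$ and $\nu(x)=\sup_{z\in G(x)}\dist(z,C)$. The error bound in
the next lemma is proved in \cite[Lemma 3.4 and Proposition 3.7]{U21} for lower
semicontinuous $G$, through the strong slope. A single use of \eqref{eq:inc} makes
that assumption unnecessary. For fans, the first assertion is noted in
\cite[Remark 2.17]{U18}.

\begin{lemma}\label{lem:eb}
If \eqref{eq:inc} holds, then $\inte C\ne\varnothing$ and
\[
  \dist(x,\Feas)\le\frac{\nu(x)}{\alpha-1},\qquad
  \forall x\in S\cap\ball{\bar x}\delta .
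\]
\end{lemma}

\begin{proof}
Let $z^*\in C^\ominus$ have norm one. Taking its supremum over both sides of the
inclusion in \eqref{eq:inc} gives
\[
  \sup_{z\in G(u)}\ip{z^*}z\le\nu(x)-(\alpha-1)r .
\]
For $x=\bar x$ this yields $G(u)+(\alpha-1)r\B\subseteq C$, so $C$ has interior
points. If $0<\nu(x)<(\alpha-1)\delta$, the choice $r=\nu(x)/(\alpha-1)$ gives
$u\in\Feas$, and the estimate follows. If $\nu(x)=0$, then $x\in\Feas$. If
$\nu(x)\ge(\alpha-1)\delta$, use $\dist(x,\Feas)\le\|x-\bar x\|\le\delta$.
\end{proof}

To obtain complementary slackness as well, we approximate $G$ by affine maps. A
\emph{model} is a nonempty set $\A\subseteq C\times\mathcal L(\X,\Z)$ whose
operator components are uniformly bounded. Its elements $(a,\Lambda)$ are
identified with the maps $v\mapsto a+\Lambda v$. Put
\[
  \psi(v)=\sup_{(a,\Lambda)\in\A}\dist(a+\Lambda v,C),\qquad
  \psi'(v)=\lim_{t\downarrow0}\frac{\psi(tv)}t .
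\]
The function $\psi$ is convex, Lipschitz and nonnegative, and $\psi(0)=0$. So the
limit exists. Given $\kappa>0$ and a cone $T\subseteq\X$, consider the
Abadie-type condition
\[
  \liminf_{t\downarrow0}\frac{\dist(\bar x+tv,\Feas)}t\le\kappa\,\psi'(v),
  \qquad\forall v\in T. \tag{$\mathrm{CQ}_\kappa$}
\]

\begin{proposition}\label{pro:cq}
Let $\A$ be a model. Suppose that:

(i) $\nu(x)\le\psi(x-\bar x)+o(\|x-\bar x\|)$ as $x\to\bar x$;

(ii) $\dist(x,\Feas)\le\kappa\nu(x)$ for all $x\in S$ near $\bar x$.

\noindent Then $\CQ$ holds on $\TS$. In particular, this applies to
$\A=\{0\}\times\G$ and $\kappa=1/(\alpha-1)$ whenever \eqref{eq:inc} holds and a
bounded bundle $\G$ generates an outer prederivative of $G$ at $\bar x$.
\end{proposition}

\begin{proof}
If $\bar x+t_nv_n\in S$, with $t_n\downarrow0$ and $v_n\to v$, then
\[
  \dist(\bar x+t_nv,\Feas)\le t_n\|v_n-v\|+\kappa\psi(t_nv_n)+o(t_n)
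  =\kappa t_n\psi'(v)+o(t_n).
\]
In the particular case, (i) follows from $G(\bar x)\subseteq C$ and the
sublinearity of $\dist(\cdot,C)$, and (ii) follows from Lemma~\ref{lem:eb}.
\end{proof}

\begin{theorem}[Exact multiplier rule]\label{thm:rule}
Let $\bar x$ be a local w-eff.\ solution to $\PG$, let $\A$ be a model and let
$T\subseteq\X$ be a convex cone. Suppose that:

(i) $f$ is $B$-differentiable at $\bar x$, with $K$-sublinear derivative $f'$;

(ii) $\CQ$ holds on $T$.

\noindent Then, with $\ell=\sup_{u\in\B}\xi(f'(u))$,
\begin{equation}\label{eq:pen}
  \xi(f'(v))+\kappa\ell\,\psi'(v)\ge0,\qquad\forall v\in T .
\end{equation}
Suppose further that:

(iii) $\A$ is strongly compact, or $\A$ is weakly compact and $C$ has the Schur
property.

\noindent Then there are $y^*\in\Theta$ and a measure $\pi$ of mass at most
$\kappa\ell$ on the compact set
$E=\{(a,\Lambda,z^*)\in\A\times D:\ip{z^*}a=0\}$ such that
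\begin{equation}\label{eq:rule}
  \ip{y^*}{f'(v)}+\int_E\ip{z^*}{\Lambda v}\,d\pi\ge0,\qquad\forall v\in T .
\end{equation}
For Fr\'echet differentiable $f$, this means
$0\in\Df^*y^*+\int_E\Lambda^*z^*\,d\pi+T^\ominus$.
\end{theorem}

\begin{proof}
The function $\xi\circ f'$ is continuous and sublinear, so $\ell$ is finite and is
a Lipschitz constant for it. Let $v\in T$. By (ii) there are points
$x_n=\bar x+t_nv_n\in\Feas$ with $t_n\downarrow0$ and
$\limsup_n\|v_n-v\|\le\kappa\psi'(v)$. In particular $x_n\to\bar x$. For large
$n$, weak efficiency gives
\[
  0\le\frac{\xi(f(x_n)-f(\bar x))}{t_n}=\xi(f'(v_n))+o(1)
  \le\xi(f'(v))+\ell\|v_n-v\|+o(1).
\]
This proves \eqref{eq:pen}.

Assume (iii). By Lemma~\ref{lem:cont}, the functions $\ip{z^*}a$ and
$\ip{z^*}{\Lambda v}$ are continuous on $\A\times D$. Thus $E$ is compact, and it
contains $\A\times\{0\}$. The argument of Danskin \cite{Dan} now gives
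\begin{equation}\label{eq:dan}
  \psi'(v)=\max_E\ip{z^*}{\Lambda v}.
\end{equation}
Indeed, ``$\ge$'' follows from \eqref{eq:dist}. For the converse, let
$(a_t,\Lambda_t,z_t^*)$ maximize $\ip{z^*}{a+t\Lambda v}$ on $\A\times D$. The
maximum is $\psi(tv)\ge0$, so
\[
  -t\|\Lambda_tv\|\le\ip{z_t^*}{a_t}\le0,\qquad
  \psi'(v)\le\psi(tv)/t\le\ip{z_t^*}{\Lambda_tv}.
\]
Any cluster point as $t\downarrow0$ therefore lies in $E$ and gives ``$\le$''.

By \eqref{eq:pen} and \eqref{eq:dan}, Remark~\ref{rem:facts}(i) applies to
$P=\Theta\times\mathrm{Prob}(E)$ and
\[
  \Phi((y^*,\varrho),v)=\ip{y^*}{f'(v)}
  +\kappa\ell\int_E\ip{z^*}{\Lambda v}\,d\varrho .
\]
It yields \eqref{eq:rule} with $\pi=\kappa\ell\varrho$.
\end{proof}

\begin{corollary}[Finitely generated fans]\label{cor:fin}
Let $\bar x$ be a local w-eff.\ solution to $\PG$ at which $f$ is Fr\'echet
differentiable. Assume only hypotheses (ii), with constant $\alpha$, and (iv) of
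Theorem~U. Then for each convex cone $T\subseteq\TS$ there are $y^*\in\Theta$ and
$z_1^*,\dots,z_m^*\in C^\ominus$ with
\[
  0\in\Df^*y^*+\sum_{i=1}^m\Lambda_i^*z_i^*+T^\ominus,\qquad
  \sum_{i=1}^m\|z_i^*\|\le\frac\ell{\alpha-1}.
\]
If $S$ is locally convex near $\bar x$, one may take $T^\ominus=\NS$.
\end{corollary}

\begin{proof}
We may assume that the $\Lambda_i$ are distinct. The finite model
$\{0\}\times\{\Lambda_1,\dots,\Lambda_m\}$ has the same function $\psi$ as
$\{0\}\times\G$. Apply Proposition~\ref{pro:cq} and Theorem~\ref{thm:rule}, and
put $z_i^*=\int_{\{\Lambda=\Lambda_i\}}z^*\,d\pi$.
\end{proof}

\begin{remark}
Let $G(x)=g(\Omega,x)$, where the maps $g(\omega,\cdot)$ are Fr\'echet
differentiable at $\bar x$ uniformly in $\omega$, with uniformly bounded
derivatives. The pairs $(g(\omega,\bar x),\mathrm D_xg(\omega,\bar x))$ then form
a model satisfying Proposition~\ref{pro:cq}(i). For this model, the equation
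defining $E$ is complementary slackness in each scenario. Note also that
Theorem~\ref{thm:rule} does not require $\inte C\ne\varnothing$.
\end{remark}

\section{Characterization of multiplier rules via the dual base}\label{s4}

In view of Lemma~\ref{lem:eb}, assume from now on that $e+\rho\B\subseteq C$ for
some $e\in\Z$ and $\rho>0$. The \emph{dual base}
\[
  Q=\{b\in C^\ominus:\ip be=-1\}\subseteq\rho^{-1}D
\]
is convex and weak$^*$ compact. Each nonzero $z^*\in C^\ominus$ equals $\lambda b$,
with $b\in Q$ and $\lambda=-\ip{z^*}e>0$. Let $\gamma\in\N\cup\{\infty\}$ be the
number of extreme points of $Q$. Then $C$ is polyhedral if and only if
$\gamma<\infty$.

For a weakly compact bundle $\G$, define the following cones in $\X^*$, where
$\lambda_j\ge0$, $\Lambda_j\in\G$ and $b_j\in Q$:
\begin{itemize}
\item $\Fin_k(\G)$ consists of the sums $\sum_{j=1}^k\lambda_j\Lambda_j^*b_j$, and
$\Fin(\G)=\bigcup_k\Fin_k(\G)$;
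\item $\Ser(\G)$ consists of the sums $\sum_{j=1}^\infty\lambda_j\Lambda_j^*b_j$
with $\sum_j\lambda_j<\infty$;
\item $\Lim(\G)$ is the norm closure of $\Fin(\G)$;
\item $\Meas(\G)$ consists of the integrals $\int\Lambda^*b\,d\pi$, where $\pi$ is
any measure on $\G\times Q$ for which the integral exists.
\end{itemize}
Clearly $\Fin(\G)\subseteq\Ser(\G)\subseteq\Lim(\G)\cap\Meas(\G)$. The constraint
term in Theorem~U belongs to $\Lim(\G)$.

\begin{definition}[Validity of a rule]\label{def:valid}
Let $\mathsf M$ be one of $\Fin_k$, $\Fin$, $\Ser$, $\Lim$, $\Meas$. The rule
$\mathsf M$ is \emph{valid on} $(\X,C)$ if the following holds for all choices of
$\Y,K,f,S,G$. Whenever a local w-eff.\ solution $\bar x$ to $\PG$ satisfies (i)
and (ii) of Theorem~U, and a weakly compact bundle $\G$ generates an outer
prederivative of $G$ at $\bar x$, there is $y^*\in K^\oplus\setminus\{0\}$ with
\begin{equation}\label{eq:M}
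  0\in\Df^*y^*+\mathsf M(\G)+\NS .
\end{equation}
\end{definition}

We begin with the conditions under which an integral can be simplified.

\begin{proposition}\label{pro:pos}
Let $C$ have the Schur property and let $\G$ be a weakly compact bundle.

(i) If $Q$ has the Radon--Nikod\'ym property, then $\Meas(\G)\subseteq\Lim(\G)$.

(ii) If every maximal measure on $Q$ is discrete, then $\Meas(\G)=\Ser(\G)$.

(iii) If $\gamma<\infty$, then $\Meas(\G)=\Fin_\gamma(\G)$.
\end{proposition}

\begin{proof}
Let $x^*=\int\Lambda^*b\,d\pi$ and let $\mu$ be the marginal of $\pi$ on $Q$.

(i) Fix $\epsilon>0$. A Borel set of positive $\mu$-measure contains a compact set
$A$ of positive measure. By Remark~\ref{rem:facts}(iv), the support of $\mu|_A$
has a nonempty, relatively open subset of norm diameter at most $\epsilon$. This
subset has positive measure. By exhaustion, there are disjoint Borel sets
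$Q_1,\dots,Q_k$ of positive measure and diameter at most $\epsilon$ which cover
$Q$ up to measure $\epsilon$.

Pick $b_j\in Q_j$. Let $\Lambda_j\in\G$ be the barycentre of the normalized first
marginal of $\pi|_{\G\times Q_j}$, which exists because $\G$ is convex and compact.
Then $\int_{\G\times Q_j}\Lambda^*b_j\,d\pi=\mu(Q_j)\Lambda_j^*b_j$, and so
\[
  \Big\|x^*-\sum_{j=1}^k\mu(Q_j)\Lambda_j^*b_j\Big\|
  \le\epsilon\big(\mu(Q)+\rho^{-1}\big)\sup_{\Lambda\in\G}\|\Lambda\| .
\]

(ii) Choose a maximal measure $\sum_j\lambda_j\delta_{b_j}\succeq\mu$. For
$x\in\X$, the function $h_x(b)=\max_{\Lambda\in\G}\ip b{\Lambda x}$ is convex on
$Q$, and it is continuous by Lemma~\ref{lem:cont}. Hence
\[
  \ip{x^*}x\le\int h_x\,d\mu\le\sum_j\lambda_jh_x(b_j).
\]
The right side is the support function of the set
$\{\sum_j\lambda_j\Lambda_j^*b_j:\Lambda_j\in\G\}$. This set is convex and
weak$^*$ compact, being a continuous affine image of a power of $\G$. By
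separation, it contains $x^*$.

(iii) Here $Q$ is a polytope, so the maximal measure in (ii) is carried by its
$\gamma$ vertices.
\end{proof}

All counterexamples needed for the characterization are linear problems with a
Slater point. A \emph{test} on $\X$ is a pair $(\G,\varphi)$, consisting of a
weakly compact bundle and a functional $\varphi\in\X^*$, such that:
\begin{itemize}
\item there is $u\in\X$ with $\Lambda u=e$ for all $\Lambda\in\G$;
\item $\ip\varphi x\le0$ whenever $H_\G(x)\subseteq C$.
\end{itemize}

\begin{lemma}\label{lem:test}
Let the rule $\mathsf M$ be valid on $(\X,C)$. Then $\varphi\in\mathsf M(\G)$ for
every test on $\X$. If $\mathsf M\ne\Lim$, the same holds for every test on a
separable Banach space $\X_0$, provided that $\dim\X=\infty$ or
$\dim\X_0\le\dim\X<\infty$.
\end{lemma}

\begin{proof}
Take $\Y=\R$, $K=\R_+$, $f=-\varphi$, $S=\X$ and $G=H_\G$. Then $\bar x=0$ is a
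minimizer, and $G$ is its own outer prederivative at $0$. As in
\cite[Proposition 2.16]{U18}, the inclusion
\[
  G\Big(x+\frac{ru}{\|u\|}\Big)+\frac{\rho r}{\|u\|}\B\subseteq G(x)+C
\]
gives \eqref{eq:inc} with $\alpha=1+\rho/\|u\|$. For this problem, \eqref{eq:M}
means $\varphi\in\mathsf M(\G)$.

Now let the test be on $\X_0$. There is $U\in\mathcal L(\X,\X_0)$ whose range is
dense and contains $u$. This is clear if $\dim\X<\infty$. Otherwise, take a
biorthogonal sequence $(x_n,x_n^*)$ in $\X\times\X^*$ with $\|x_n^*\|=1$, and unit
vectors $u_n$ with dense span in $\X_0$, where $u_1=u/\|u\|$. Then put
$Ux=\sum_n2^{-n}\ip{x_n^*}xu_n$.

The pair $(\G U,U^*\varphi)$ is a test on $\X$, so $U^*\varphi\in\mathsf M(\G U)$.
The map $\Lambda\mapsto\Lambda U$ is a continuous bijection, hence a
homeomorphism, from $\G$ onto $\G U$. We thus obtain a representation of $\varphi$
of type $\mathsf M$ on the range of $U$. It extends to $\X_0$ by density, since
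$\G$ and $Q$ are bounded and the total weight is finite.
\end{proof}

\begin{proposition}\label{pro:schur}
Suppose that $C$ lacks the Schur property. Then:

(i) there is a test on $\R^2$ with $\varphi\notin\Meas(\G)$;

(ii) on every nonreflexive space there is a test with $\varphi\notin\Lim(\G)$.
\end{proposition}

\begin{proof}
There is a weakly null sequence $(w_n)$ with $\inf_n\dist(w_n,C)>0$. By
\eqref{eq:dist}, $\max_Q\ip\cdot{w_n}\ge\dist(w_n,C)/\|e\|$. After multiplication
by bounded positive scalars, we may therefore assume that
$\max_Q\ip\cdot{w_n}=1$ for all $n$.

Let $\X_1$ be a Banach space, and let $(x_n^*)_{n\ge1}$ be a bounded sequence in
$\X_1^*$ with a weak$^*$ cluster point $x_0^*$. Put
$\Delta=\{\tau\in\ell_1:\tau_n\ge0,\ \sum_n\tau_n\le1\}$. For $\tau\in\Delta$
define on $\X_1\times\R$
\[
  \Lambda_\tau(x,t)=\sum_n\tau_n\ip{x_n^*}xw_n+te .
\]
Since $(w_n)$ is weakly null, the affine map $\tau\mapsto\Lambda_\tau$ is
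continuous from $\sigma(\ell_1,c_0)$ to pointwise weak convergence. So
$\G=\{\Lambda_\tau:\tau\in\Delta\}$ is a weakly compact bundle, and
$\Lambda_\tau(0,1)=e$.

Let $H_\G(x,t)\subseteq C$. Then $\ip{x_n^*}xw_n+te\in C$ for every $n$. Applying
some $b\in Q$ with $\ip b{w_n}=1$ gives $\ip{x_n^*}x\le t$, and hence
$\ip{x_0^*}x\le t$. So $\G$ and $\varphi=(x_0^*,-1)$ form a test. Moreover,
\begin{equation}\label{eq:adj}
  \Lambda_\tau^*b=\Big(\sum_n\tau_n\ip b{w_n}x_n^*,\,-1\Big),\qquad b\in Q .
\end{equation}

(i) Take $\X_1=\R$, $x_n^*=n/(n+1)$ and $x_0^*=1$. By the second coordinate in
\eqref{eq:adj}, a measure representing $\varphi$ must be a probability. But the
first coordinate is everywhere strictly less than $1$, so its integral cannot be
$1$.

(ii) Write the space as $\X_1\times\R$ with $\X_1$ nonreflexive. By the
Eberlein--\v Smulian theorem, some bounded sequence $(v_n^*)$ in $\X_1^*$ has no
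weak cluster point. Let $v^*$ be its weak$^*$ limit along a free ultrafilter
$\mathcal U$. Then some $\chi\in\X_1^{**}$ satisfies
$c:=\lim_{\mathcal U}\chi(v_n^*)\ne\chi(v^*)$. Choose $q^*$ with $\chi(q^*)=1$ and
put
\[
  x_n^*=v_n^*-\chi(v_n^*)q^*,\qquad x_0^*=v^*-cq^* .
\]
By \eqref{eq:adj}, the first component of every element of $\Lim(\G)$ lies in
$\ker\chi$. The cluster point $x_0^*$ does not.
\end{proof}

For a closed separable subspace $\Z_0\subseteq\Z$ containing $e$, put
$Q_0=\{b|_{\Z_0}:b\in Q\}$. This set is convex, weak$^*$ compact and metrizable.
The next lemma is a separable reduction by the usual closing-off method.

\begin{lemma}\label{lem:sep}
Let $\mu\in\mathrm{Prob}(Q)$ be maximal. There is such a subspace $\Z_0$ for which
the image $\mu_0$ of $\mu$ on $Q_0$ has the following properties:

(i) $\mu_0$ is carried by $\ext Q_0$;

(ii) if $\mu$ has infinitely many atoms, so does $\mu_0$;

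(iii) if $\mu$ is not discrete, neither is $\mu_0$.
\end{lemma}

\begin{proof}
Let $\mu_c$ be the part of $\mu$ that vanishes on points. By regularity and
compactness, for each $m$ there is a finite cover of $Q$ by basic weak$^*$ open
sets of $\mu_c$-measure less than $1/m$. Let $V_1$ be a countable
$\mathbb Q$-linear subspace of $\Z$ that contains $e$, contains the vectors
defining all these covers, and separates the atoms of $\mu$. For any
$\Z_0\supseteq V_1$, the restriction map is injective on the atoms and has
$\mu_c$-null fibres. This gives (ii) and (iii).

Given $V_n$, choose a countable $\mathbb Q$-linear subspace $V_{n+1}\supseteq V_n$
that contains a set $P'$ as in \eqref{eq:mok} for each finite $P\subseteq V_n$ and
each rational $\eta>0$. Let $\Z_0$ be the closure of $\bigcup_nV_n$. Then $\mu_0$
satisfies \eqref{eq:mok} on $Q_0$ for all finite $P\subseteq\bigcup_nV_n$. So
$\mu_0$ is maximal, and (i) follows from the metrizability of $Q_0$.
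\end{proof}

\begin{proposition}\label{pro:neg}
In each of the following cases there is a test with a strongly compact bundle, on
a separable space, that has the stated property:

(i) if $Q$ carries a nondiscrete maximal measure, $\varphi\notin\Ser(\G)$;

(ii) if $\gamma=\infty$, $\varphi\notin\Fin(\G)$;

(iii) if $Q$ lacks the Radon--Nikod\'ym property, $\varphi\notin\Lim(\G)$.
\end{proposition}

\begin{proof}
One construction serves for all three cases. Let $\Z_0$ and $Q_0$ be as above, and
let $\mu_0\in\mathrm{Prob}(Q_0)$. On the separable space
$\X_0=\mathcal C(Q_0,\Z_0)$, with the supremum norm, define
\[
  \Lambda_\varrho x=\int x(q)\,d\varrho(q)\quad(\varrho\in\mathrm{Prob}(Q_0)),
  \qquad\ip\varphi x=\int\ip q{x(q)}\,d\mu_0(q).
\]
For fixed $x$, the map $\varrho\mapsto\Lambda_\varrho x$ is weakly continuous. It
takes values in the closed convex hull of $x(Q_0)$, which is norm compact, so it
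is norm continuous. Hence $\G=\{\Lambda_\varrho\}$ is a strongly compact bundle.
Every $\Lambda_\varrho$ maps the constant function $e$ to $e$. If
$H_\G(x)\subseteq C$, then Dirac measures give $x(q)\in C$ for all $q$, and so
$\ip\varphi x\le0$. Thus $(\G,\varphi)$ is a test.

\smallskip
\emph{Claim. If $\mu_0$ is carried by $\ext Q_0$ and
$\varphi=\sum_j\lambda_j\Lambda_{\varrho_j}^*b_j$ with $\sum_j\lambda_j<\infty$,
then $\mu_0$ is carried by the points $q_j=b_j|_{\Z_0}$.}

\smallskip
Evaluate both sides at $x=\phi(\cdot)z$, with $\phi\in\mathcal C(Q_0)$ and
$z\in\Z_0$. This gives an identity of signed measures,
\[
  \ip\cdot z\,\mu_0=\sum_j\lambda_j\ip{q_j}z\,\varrho_j .
\]
For $z=e$ it reads $\mu_0=\sum_j\lambda_j\varrho_j$. So
$\lambda_j\varrho_j=h_j\mu_0$, with $h_j\ge0$ and $\sum_jh_j=1$ almost everywhere.
Letting $z$ run through a countable dense subset of $\Z_0$, we obtain
\[
  q=\sum_jh_j(q)\,q_j\qquad\text{for $\mu_0$-almost every }q .
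\]
An extreme point $q$ with this property equals $q_j$ whenever $h_j(q)>0$. This
proves the claim.

(i) Apply Lemma~\ref{lem:sep} to a nondiscrete maximal probability, and use the
claim.

(ii) Do the same with $\sum_{j\ge1}2^{-j}\delta_{b_j}$, where the $b_j$ are
distinct extreme points of $Q$.

(iii) By Remark~\ref{rem:facts}(iv), we can choose $\Z_0\ni e$ so that $Q_0$ is not
norm separable. The same remark, applied to $Q_0$, gives $\epsilon>0$ and a
nonempty $A\subseteq Q_0$ all of whose nonempty, relatively open subsets have norm
diameter greater than $\epsilon$. Each such subset contains two points that differ
by more than $\epsilon$ at some unit vector. It therefore contains two nonempty,
relatively open subsets whose weak$^*$ closures are at norm distance greater than
$\epsilon$. These can be taken arbitrarily small for a fixed metric inducing the
weak$^*$ topology. Iteration yields a set $\Gamma\subseteq Q_0$, homeomorphic to
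the Cantor set, whose points are more than $\epsilon$ apart in norm. Let $\mu_0$ be
a probability on $\Gamma$ without atoms.

Take any $x^*=\sum_{j=1}^k\lambda_j\Lambda_{\varrho_j}^*b_j\in\Fin(\G)$ and put
$P=\conv\{b_1|_{\Z_0},\dots,b_k|_{\Z_0}\}$. As $P$ is norm compact, only finitely
many points of $\Gamma$ lie in $P+(\epsilon/3)\B^*$. So there is a compact
$\Gamma'\subseteq\Gamma$, disjoint from that set, with $\mu_0(\Gamma')\ge1/2$.

For $q\in\Gamma'$, separation gives a unit vector $z\in\Z_0$ with
$\ip qz>s+\epsilon/3$, where $s=\max_j\ip{b_j}z$. The vector $z_q=z+se$ satisfies
\[
  \ip q{z_q}>\epsilon/3,\qquad\ip{b_j}{z_q}\le0\quad(j\le k),\qquad
  \|z_q\|\le c:=1+\|e\|/\rho .
\]
Finitely many of the open sets $O_q=\{q'\in Q_0:\ip{q'}{z_q}>\epsilon/3\}$ cover
$\Gamma'$. For these, choose continuous functions $\phi_q\ge0$ that vanish outside
$O_q$, with $\sum_q\phi_q\le1$ on $Q_0$ and $\sum_q\phi_q=1$ on $\Gamma'$. Then
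$x=\sum_q\phi_q(\cdot)z_q$ satisfies
\[
  \|x\|\le c,\qquad\ip{x^*}x\le0,\qquad\ip\varphi x\ge\epsilon/6 .
\]
Hence $\|\varphi-x^*\|\ge\epsilon/(6c)$, and this bound does not depend on $x^*$.
\end{proof}

The main result can now be assembled.

\begin{theorem}[Range of validity of the multiplier rule via fans]\label{thm:main}
Let $C\ne\Z$ be a closed convex cone with nonempty interior and dual base $Q$.

(a) Let $\dim\X\ge2$. The rule $\Meas$ is valid on $(\X,C)$ if and only if $C$ has
the Schur property.

(b) The rule $\Lim$ is valid on $(\X,C)$ for every Banach space $\X$ if and only if
$C$ has the Schur property and $Q$ has the Radon--Nikod\'ym property. It is always
valid when $\X$ is reflexive. If $C$ lacks the Schur property, it is valid only
when $\X$ is reflexive.

(c) Let $\dim\X=\infty$. The rule $\Ser$ is valid on $(\X,C)$ if and only if $C$
has the Schur property and every maximal measure on $Q$ is discrete. For separable
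$\Z$, the latter condition means that $C^\ominus$ has at most countably many
extreme rays.

(d) Let $\dim\X=\infty$. The rule $\Fin$ is valid on $(\X,C)$ if and only if $C$ is
polyhedral. In that case $\Fin_\gamma$ is valid.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Consider a problem as in Definition~\ref{def:valid}. By
Proposition~\ref{pro:cq}, the model $\{0\}\times\G$ satisfies $\CQ$ on the convex
cone $T=\TS$.

If $C$ has the Schur property, Theorem~\ref{thm:rule} provides $y^*\in\Theta$ and a
measure $\pi$ on $\G\times D$. On the open set $\{z^*\ne0\}$, multiply $\pi$ by
$\lambda=-\ip{z^*}e$ and take its image under the continuous map
$(\Lambda,z^*)\mapsto(\Lambda,z^*/\lambda)$. This shows that
$\int\Lambda^*z^*\,d\pi\in\Meas(\G)$, which is the sufficiency in (a).
Proposition~\ref{pro:pos} then gives the sufficiency in (b), (c) and (d).

For arbitrary $C$, inequality \eqref{eq:pen} still holds. Here $\psi'=\psi$ is the
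support function of the weak$^*$ closed convex hull $W$ of the bounded set
$\{\Lambda^*z^*:\Lambda\in\G,\ z^*\in D\}$. The minimax theorem on $\Theta\times W$
gives $y^*\in\Theta$ with $0\in\Df^*y^*+\kappa\ell W+\NS$. If $\X$ is reflexive,
then $W$ is the norm closed convex hull, so $W\subseteq\Lim(\G)$.

\emph{Necessity.} Lemma~\ref{lem:test} is used in each case. If $C$ lacks the Schur
property, Proposition~\ref{pro:schur}(i) excludes $\Meas$, and hence $\Ser$,
whenever $\dim\X\ge2$. Proposition~\ref{pro:schur}(ii) then excludes $\Lim$ on every
nonreflexive space. The remaining conditions in (b), (c) and (d) are necessary by
parts (iii), (i) and (ii) of Proposition~\ref{pro:neg}, respectively.

Finally, if $\Z$ is separable, then $\ext Q$ is a Polish space. It carries a
probability without atoms exactly when it is uncountable. This proves the last
assertion in (c).
\end{proof}

\begin{example}\label{ex:strict}
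The four classes of cones are distinct.

(i) Let $\Z=\R^3$, and let $Q$ be the closed convex hull of a convergent sequence
of distinct points on a circle. Then $\Ser$ is always valid, while $\Fin$ fails
whenever $\dim\X=\infty$.

(ii) Let $C$ be the Lorentz cone in $\R^m$, $m\ge3$, or the cone of positive
semidefinite matrices of order at least $2$. Then $\Meas$ and $\Lim$ are always
valid, while $\Ser$ fails whenever $\dim\X=\infty$.

(iii) Let $C=\{(z,t)\in\V\times\R:\|z\|\le t\}$ and $e=(0,1)$, so that
$Q=\B^*\times\{-1\}$. For $\V=\ell_1$, the rule $\Meas$ is always valid, while
$\Lim$ fails on some separable $\X$. For $\V=\ell_2$, the rule $\Meas$ fails already
on $\R^2$.
\end{example}

\begin{remark}
(i) The problems arising from tests have $S=\X$, a Lipschitz mapping $G$, and a
point $u$ interior to $\{x:H_\G(x)\subseteq C\}$. So restoring hypothesis (iii) of
Theorem~U and the natural analogue of (v) would not change any of the
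characterizations.

(ii) Suppose that Definition~\ref{def:valid} is restricted to strongly compact
bundles. Then $\Meas$ is always valid. The first assertion of (b), and (c) and (d),
hold with the Schur property deleted. Indeed, that property enters the sufficiency
proofs only through Lemma~\ref{lem:cont}, and the bundles in
Proposition~\ref{pro:neg} are strongly compact.
\end{remark}

When $\X$ is finite-dimensional, integrals reduce to finite sums, and the question
becomes how many scenarios are needed.

\begin{theorem}[Number of scenarios for finite-dimensional decisions]\label{thm:count}
Let $\X=\R^n$ with $n\ge2$, let $C$ have the Schur property, and let $\bar x$ be a
local w-eff.\ solution to $\PG$. Suppose that:

(i) $f$ is Fr\'echet differentiable at $\bar x$ and $S$ is locally convex near $\bar x$;

(ii) $\G$ is a weakly compact bundle and $\{0\}\times\G$ satisfies $\CQ$ on $\TS$.

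\noindent Then \eqref{eq:M} holds for some $y^*\in\Theta$, with $\mathsf M=\Fin_k$
and $k=\min\{n,\gamma\}$. If also

(iii) the cone $\{x:H_\G(x)\subseteq C\}$ has an interior point,

\noindent then one can take $k=\min\{n-1,\gamma\}$. For every such $n$ and $C$,
neither number can be lowered. The second is needed even under all the hypotheses
of Theorem~U.
\end{theorem}

\begin{proof}
As in the proof of Theorem~\ref{thm:main}, inclusion \eqref{eq:M} holds with
$\Meas$. By Lemma~\ref{lem:cont}, the set $M=\{\Lambda^*b:\Lambda\in\G,\ b\in Q\}$
is compact in $\R^n$. Hence $\conv M$ is compact and $\Meas(\G)=\R_+\conv M$.
Carath\'eodory's theorem and Proposition~\ref{pro:pos}(iii) give the first bound.

Let $v$ be an interior point as in (iii). Then $\ip b{\Lambda v}\le0$ on
$\G\times Q$, with equality exactly when $\Lambda^*b=0$. Along a segment
$(\Lambda_t,b_t)$, $t\in[0,1]$, in $\G\times Q$, this sign condition gives
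\[
  \ip{b_t}{\Lambda_tv}\le(1-t)^2\ip{b_0}{\Lambda_0v}+t^2\ip{b_1}{\Lambda_1v}.
\]
So the pairs with $\Lambda^*b\ne0$ form a convex set. It follows that
$\{x^*/|\ip{x^*}v|:x^*\in M\setminus\{0\}\}$ is a connected subset of an affine
space of dimension $n-1$. By the Fenchel--Bunt theorem \cite[Theorem 18]{Egg},
each point in the convex hull of a connected subset of $\R^{n-1}$ is a convex
combination of $n-1$ of its points. This gives the second bound.

For sharpness, let $k\le\gamma$ be finite and take distinct points
$b_1,\dots,b_k\in\ext Q$. By Choquet's lemma \cite[Lemma 3.69]{Fab}, the weak$^*$
open slices containing an extreme point form a neighbourhood base at that point.
Absorbing constants into multiples of $e$, we obtain $w_1,\dots,w_k\in\Z$ such that
the sets
\[
  O_i=\{b\in Q:\ip b{w_i}>0\}
\]
are pairwise disjoint and $b_i\in O_i$.

First let $k=\min\{n-1,\gamma\}$. Put $z_i=w_i+(\max_Q\ip\cdot{w_i})e$. Then
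$z_i\in C$, and the set $F_i=\{b\in Q:\ip b{z_i}=0\}$ is a nonempty subset of
$O_i$. On $\R^n$ define
\[
  \Lambda_ix=x_ie+x_nz_i\quad(i\le k),\qquad
  \G=\conv\{\Lambda_1,\dots,\Lambda_k\},\qquad
  \ip\varphi x=-\sum_{i\le k}x_i .
\]
For any $b_i'\in F_i$ we have $\varphi=\sum_i\Lambda_i^*b_i'$. So $(\G,\varphi)$ is
a test, with $u=(1,\dots,1,0)$, and the associated problem satisfies all the
hypotheses of Theorem~U. For $\Lambda=\sum_i\tau_i\Lambda_i\in\G$ and $b\in Q$,
\[
  \ip{\Lambda^*b}x=-\sum_{i\le k}\tau_ix_i+x_n\sum_{i\le k}\tau_i\ip b{z_i}.
\]
The coefficient of $x_n$ is nonpositive, so it vanishes in every term of positive
weight in a representation of $\varphi$. Since the $F_i$ are disjoint, such a term
has only one nonzero $\tau_i$. Hence at least $k$ terms are needed.

This also proves the sharpness of the first bound if $\gamma<n$. If $\gamma\ge n$,
take $k=n$. By adding a small positive multiple of $e$ to each $w_i$, we may also
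assume that $\ip{b_j}{w_i}<0$ for $j\ne i$. Then neither $w_i$ nor $-w_i$ lies in
$C$. Let $\Lambda_ix=x_iw_i$, $\G=\conv\{\Lambda_1,\dots,\Lambda_n\}$, $G=H_\G$ and
$S=\R^n$. For some $c>0$,
\[
  \nu(x)=\psi(x)=\max_i\dist(x_iw_i,C)\ge c\|x\|,\qquad\forall x\in\R^n .
\]
So $\Feas=\{0\}$, and $\CQ$ holds with $\kappa=1/c$. Each element of $M$ has the
form $(\tau_i\ip b{w_i})_i$, and thus has at most one positive coordinate. For
$f(x)=-\sum_ix_i$ and $K=\R_+$, the rule must represent $(1,\dots,1)$, which takes
$n$ terms.
\end{proof}

\begin{remark}
Two points are left open. If $C$ has the Schur property but $Q$ lacks the
Radon--Nikod\'ym property, Theorem~\ref{thm:main} does not identify all the spaces
on which $\Lim$ fails. If $\gamma\ge n$ and metric increase is assumed without
hypothesis (iii) of Theorem~\ref{thm:count}, the optimal number of scenarios is
shown only to be $n-1$ or $n$.
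\end{remark}

\end{document}
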